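# FastICA as a Multishift QR Algorithm, and Almost-Everywhere Convergence of Francis Shifts Near Normal Matrices with Distinct Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douglas showed that kurtosis-based FastICA for two equal-kurtosis sources is the Rayleigh Quotient Iteration. We show that for $m$ sources and infinite data it is, up to fixed scalings and phases, the QR algorithm with $m-1$ Francis shifts on a normal matrix of order $m$. We then carry the mechanism behind FastICA's convergence over to the QR algorithm. In exact arithmetic and without exceptional shifts, QR with $k$ Francis shifts converges from almost every start on an explicit neighborhood of the normal matrices with distinct eigenvalues. This holds for every $k$ in complex arithmetic and for $k\ge2$ in real arithmetic. With a sufficiently small deflation tolerance, the complete algorithm terminates for almost every Hessenberg matrix in this neighborhood. For one complex shift, the permitted nonnormality does not depend on the eigenvalue gap. For complex normal and real symmetric matrices with distinct eigenvalues, the average convergence rate is exactly $(1/3)^k$ per sweep.

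## 1 Introduction

Douglas [1] proved two facts about the kurtosis-based FastICA algorithm [2] for two sources with equal kurtoses. Its dynamics are those of the Rayleigh Quotient Iteration (RQI), and its average error obeys a bound that decays at rate $1/3$, although individual runs converge cubically (see also [3]). He suggested that convergence results might be passed between the two algorithms. We identify the eigenvalue algorithm that corresponds to FastICA for any number of sources, and we carry out such a transfer.

That algorithm is the QR algorithm with $k$ Francis shifts [4,5], of which RQI is the case $k=1$. Its local convergence is well understood [6]. Convergence from every start is impossible, even for symmetric matrices [7], so the natural global question concerns almost every start.

For $k=1$, global results are known for symmetric and normal matrices [8,9]. For $k=2$, Batterson [10] proved convergence for almost every real normal matrix, without a rate. These analyses use a quantity that decreases at each sweep [8,10,11], and it need not decrease when the matrix is nonnormal. For nonnormal matrices, certain $4\times4$ classes have been analyzed [12], and real RQI fails on open sets of matrices and starts [13]. Banks, Garza-Vargas, and Srivastava [14] obtained rapid global convergence for bounded eigenvector condition number by designing a different strategy, which relies on exceptional shifts.

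We know of no earlier global theorem for the unmodified shifts that covers a neighborhood of the normal matrices with distinct eigenvalues. Such a theorem is needed to analyze the complete algorithm, because setting a small subdiagonal entry to zero generally destroys normality. Assuming exact arithmetic and distinct eigenvalues, we prove that

- infinite-data FastICA with $m$ sources is QR with $m-1$ Francis shifts, up to fixed scalings and phases;
- QR with $k$ Francis shifts ($k\geq 2$ in real arithmetic) converges from almost every start if the eigenvector condition number is at most $1+(g/10)^{10k}$, where $g$ is the relative eigenvalue gap;
- for complex RQI in order $n$, the bound $1+c_0n^{-4}$ suffices whatever the gap, where $c_0>0$ is an absolute constant;
- where these bounds hold strictly, the complete algorithm with a small deflation tolerance terminates almost everywhere; and
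- for complex normal and real symmetric matrices, the average rate is exactly $(1/3)^k$.

All theorems are proved in the Appendix.

## 2 Kurtosis-Based FastICA and the Multishift QR Algorithm

Consider $m$ independent unit-variance sources with nonzero kurtoses $\kappa_i$. With exact whitening and infinite data, single-unit FastICA updates the combined coefficient vector by [2,3]

$$c_{i,t+1}\ \propto\ \kappa_i\,c_{i,t}^3,\qquad 1\le i\le m, \tag{1}$$

where $\propto$ hides a common positive normalizing factor.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $H\in\mathbb F^{n\times n}$ be unreduced upper Hessenberg, and let $1\le k\le n-1$. Let $f$ be the characteristic polynomial of the trailing $k\times k$ block of $H$. A *sweep with $k$ Francis shifts* factors $f(H)=QR$, with $R$ having positive diagonal, and replaces $H$ by $Q^*HQ$.

Let $\psi_t$ be the product of the moduli of the last $k$ subdiagonal entries after $t$ sweeps. We say that the iteration *converges* if $\psi_t\to0$. If a shift is exactly an eigenvalue, one of these entries vanishes after that sweep [15], and we put $\psi_t=0$ from then on.

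The sweep has a vector form. For a matrix $A$ and a unit cyclic vector $x$, let $p=p_x$ be the monic polynomial of degree $k$ that minimizes $\|p(A)x\|$. It is determined by

$$p(A)x\ \perp\ q(A)x\qquad\text{for all }q\in\mathcal P, \tag{2}$$

where $\mathcal P$ is the space of polynomials over $\mathbb F$ of degree less than $k$. For real data, $p$ is also the minimizer among complex polynomials. It is the characteristic polynomial of the compression of $A$ to the Krylov space $\{q(A)x:q\in\mathcal P\}$, so its zeros have modulus at most $\|A\|$. Define

$$\psi(x)=\|p(A)x\|,\qquad \tau(x)=\|p(A)^{-1}x\|^{-1},\qquad F(x)=\tau(x)\,p(A)^{-1}x. \tag{3}$$

For $k=1$, the map $F$ is RQI and $\psi$ is the residual norm.

Suppose that $H=U^*A^*U$, with $U$ unitary and $Ue_n=x$. The last $k$ columns of $U$ span the Krylov space. Hence $p_x$ is $f$ with conjugated coefficients, and $\psi(x)=\psi_0$. Since $Qe_n$ is a positive multiple of $f(H)^{-*}e_n$, the last column of $UQ$ is $F(x)$. Therefore

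$$\psi_t=\psi(x_t),\qquad x_{t+1}=F(x_t).$$

A *random start* means that $x_0$ is uniform on the unit sphere of $\mathbb F^n$. For $A$ with distinct eigenvalues $\lambda_i$, we write

$$g(A)=\min_{i\ne j}\frac{|\lambda_i-\lambda_j|}{\|A\|},\qquad \operatorname{cond}(A)=\min\{\|V\|\,\|V^{-1}\|:V^{-1}AV\text{ is diagonal}\}.$$

Both numbers are unchanged by unitary similarity and by taking adjoints. Normal matrices have $\operatorname{cond}(A)=1$.

## 3 The Kurtosis Update and the Francis Shifts

**Theorem 1.** *Let $A$ be a normal matrix of order $m\ge2$ with distinct eigenvalues $\lambda_i$ and characteristic polynomial $\chi$, and let $k=m-1$. If $x$ has nonzero coordinates $c_i$ in an orthonormal eigenbasis, then $F(x)$ is defined and has coordinates*

$$c_i'\ \propto\ \overline{\chi'(\lambda_i)}\,|c_i|^2c_i. \tag{4}$$

*For real symmetric $A$ and real $x$, this is (1) with $\kappa_i\propto\chi'(\lambda_i)$. For arbitrary nonzero kurtoses, multiplying the $i$th FastICA coefficient by $|\kappa_i/\chi'(\lambda_i)|^{1/2}$ turns (1) into (4), apart from a fixed phase factor in each coordinate at each step.*

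For $m=2$ we have $\chi'(\lambda_1)=-\chi'(\lambda_2)$. This recovers the equivalence in [1], including its alternating sign.

For $m$ equal kurtoses, take the eigenvalues to be the $m$th roots of unity. Then $|\chi'(\lambda_i)|=m$, and no rescaling is needed. The cyclic permutation matrix, the classical example on which QR stagnates, corresponds to the unstable point of FastICA at which all sources are mixed equally.

In the coordinates $\log|c_i/c_m|$, the map (4) is multiplication by $3$ followed by a translation. It is therefore one-to-one and multiplies volume by $3^k$. The explicit formula is lost when $k<n-1$, but injectivity and volume expansion survive.

The reason is that the inverse sweep solves a fourth-moment problem. By (2), $p_x$ is a critical point of $p\mapsto\|p(A)^2x'\|^2$, where $x'=F(x)$. For normal $A$, this is the convex function $\sum_i|c_i'|^2|p(\lambda_i)|^4$, and its Hessian gives the Jacobian of the sweep. These facts are stable enough to handle nonnormal matrices.

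## 4 Global Convergence for Nonnormal Matrices

Our main result is the following.

**Theorem 2.** *Let $A\in\mathbb F^{n\times n}$ have distinct eigenvalues, and let $1\le k\le n-1$, with $k\ge2$ if $\mathbb F=\mathbb R$. Put $g=g(A)$, and suppose that*

$$\operatorname{cond}(A)\le 1+(g/10)^{10k}. \tag{5}$$

*Then from a random start, $\psi_t\to0$ with probability one, and the convergence is eventually at least quadratic. Moreover, for $t\ge1$,*

$$E\{\psi_t^2\}\le C\,t^{\,n-k-1}J_0^{-t},\qquad J_0=\begin{cases}2.8^k,&\mathbb F=\mathbb C,\\ 1+g^2/10,&\mathbb F=\mathbb R,\end{cases} \tag{6}$$

*where $C$ depends only on $A$ and $k$.*

The restriction $k\ge2$ in real arithmetic is necessary, since a single real shift cannot approach a nonreal eigenvalue. For complex RQI, the gap can be removed from the hypothesis.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. If $A\in\mathbb C^{n\times n}$ has distinct eigenvalues and*

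$$\operatorname{cond}(A)\le1+c_0n^{-4}, \tag{7}$$

*then for almost every complex start, RQI either produces an exact eigenvalue or converges in direction to an eigenvector.*

The *complete algorithm* with tolerance $\omega>0$ sets to zero every subdiagonal entry of modulus at most $\omega$ and continues on the resulting diagonal blocks. On a block of order $N$ it uses a fixed number $k(N)\le\min(K,N-1)$ of shifts. In complex arithmetic it stops at blocks of order one. In real arithmetic it uses $k(N)\ge2$ and stops at blocks of order at most two.

**Theorem 4.** *Let $\mathcal U$ be the set of matrices with distinct eigenvalues that satisfy (5) strictly for $k=K$. If $\mathbb F=\mathbb C$ and $K=1$, one may use (7) instead. Then $\mathcal U$ is open and contains every normal matrix with distinct eigenvalues. For Lebesgue-almost every Hessenberg matrix $H\in\mathcal U$, there is $\omega_0(H)>0$ such that the complete algorithm terminates for every $\omega\in(0,\omega_0(H)]$.*

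## 5 The Average Convergence Rate

For normal matrices, Theorem 1 locates copies of FastICA inside the QR dynamics, one for each set of $k+1$ eigenvectors. One of these copies always attracts in all transverse directions at its equal-mixture point. This gives a lower bound that matches the volume estimate.

**Theorem 5.** *Let $A$ be complex normal with $\mathbb F=\mathbb C$, or real symmetric with $\mathbb F=\mathbb R$. Suppose that its eigenvalues are distinct, and let $1\le k\le n-1$. There are constants $c,C>0$, depending on $A$ and $k$, such that from a random start*

$$c\,3^{-kt}\ \le\ E\{\psi_t^2\}\ \le\ C\,t^{\,n-k-1}\,3^{-kt},\qquad t\ge1. \tag{8}$$

*In particular, $E\{\psi_t^2\}^{1/t}\to(1/3)^k$.*

Thus the factor $1/3$ found in [1] is gained once per shift, for every such spectrum and every order.

In real arithmetic with nonreal eigenvalues, the dependence on $g^2$ in (6) cannot be improved in order. Take $k=2$ and a real orthogonal matrix with eigenvalues $\pm e^{\pm i\theta}$, where $0<\theta\le\pi/4$, as in the slow examples of Day [16]. Then $g=2\sin\theta$. Let $y$ be the logarithm of the ratio of the weights on the two conjugate pairs. Solving (2) gives

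$$p(z)=z^2-y\cos\theta\sin^2\theta\,z-\cos2\theta+O(y^2),\qquad y'=(1+g^2/2)\,y+O(y^2).$$

Linearizing at this repelling fixed point shows that $E\{\psi_t^2\}\ge c\,(1+g^2/2)^{-t}$.

## 6 Conclusions

RQI and FastICA are the extreme members, $k=1$ and $k=n-1$, of the family of Francis iterations on normal matrices. The volume expansion that is explicit in FastICA holds throughout the family and survives a limited departure from normality. It yields almost-everywhere convergence without exceptional shifts and, for complex normal and real symmetric matrices, the exact average rate. The neighborhoods (5) and (7) are small, and we have not optimized them. We do not know whether the gap can be removed from (5) when $k\ge2$.

## References

1. S.C. Douglas, "Relationships between the FastICA algorithm and the Rayleigh quotient iteration," *Proc. ICA 2006*, LNCS 3889, pp. 781–789, 2006.
2. A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Computation*, vol. 9, pp. 1483–1492, 1997.
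3. S.C. Douglas, Z. Yuan, and E. Oja, "Average convergence behavior of the FastICA algorithm for blind source separation," *Proc. ICA 2006*, LNCS 3889, 2006.
4. J.G.F. Francis, "The QR transformation, I and II," *Comput. J.*, vol. 4, pp. 265–271 and 332–345, 1961–62.
5. Z. Bai and J. Demmel, "On a block implementation of Hessenberg multishift QR iteration," *Int. J. High Speed Comput.*, vol. 1, pp. 97–112, 1989.
6. D.S. Watkins and L. Elsner, "Convergence of algorithms of decomposition type for the eigenvalue problem," *Linear Algebra Appl.*, vol. 143, pp. 19–47, 1991.
7. R.S. Leite, N.C. Saldanha, and C. Tomei, "Dynamics of the symmetric eigenvalue problem with shift strategies," arXiv:1108.6030.
8. B.N. Parlett, "The Rayleigh quotient iteration and some generalizations for nonnormal matrices," *Math. Comp.*, vol. 28, pp. 679–693, 1974.
9. S. Batterson and J. Smillie, "The dynamics of Rayleigh quotient iteration," *SIAM J. Numer. Anal.*, vol. 26, pp. 624–636, 1989.
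10. S. Batterson, "Convergence of the Francis shifted QR algorithm on normal matrices," *Linear Algebra Appl.*, vol. 207, pp. 181–195, 1994.
11. E. Jiang, "A note on the double-shift QL algorithm," *Linear Algebra Appl.*, vol. 171, pp. 121–132, 1992.
12. S. Batterson and D. Day, "Linear convergence in the shifted QR algorithm," *Math. Comp.*, vol. 59, pp. 141–151, 1992.
13. S. Batterson and J. Smillie, "Rayleigh quotient iteration for nonsymmetric matrices," *Math. Comp.*, vol. 55, pp. 169–178, 1990.
14. J. Banks, J. Garza-Vargas, and N. Srivastava, "Global convergence of Hessenberg shifted QR I: Exact arithmetic," arXiv:2111.07976.
15. D.S. Watkins, *The Matrix Eigenvalue Problem: GR and Krylov Subspace Methods* (Philadelphia: SIAM, 2007).
16. D. Day, "How the QR algorithm fails to converge and how to fix it," technical report, Sandia National Laboratories, 1996.
17. G.E. Forsythe, "On the asymptotic directions of the $s$-dimensional optimum gradient method," *Numer. Math.*, vol. 11, pp. 57–76, 1968.

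## Appendix

*Proof of Theorem 1.* We use the classical interpolation identity that also underlies Forsythe's two-cycles for the optimum gradient method [17]. If $\deg q\le m-1$, then

$$\sum_i \frac{q(\lambda_i)}{\chi'(\lambda_i)}=\text{the coefficient of }z^{m-1}\text{ in }q. \tag{9}$$

Hence the vector $(1/\chi'(\lambda_i))_i$ spans the annihilator of the polynomials of degree at most $m-2$. By (2), $|c_i|^2\overline{p(\lambda_i)}=a/\chi'(\lambda_i)$ for some $a$. Multiplying by $p(\lambda_i)$ and summing gives $a=\psi(x)^2>0$. Therefore

$$p(\lambda_i)=\frac{\psi(x)^2}{|c_i|^2\,\overline{\chi'(\lambda_i)}}, \tag{10}$$

and (4) follows. Finally, if $c$ obeys (1) and $u_i=|\kappa_i/\chi'(\lambda_i)|^{1/2}c_i$, then $u_i'\propto\operatorname{sign}(\kappa_i)|\chi'(\lambda_i)|u_i^3$. ∎

### Three lemmas

From now on, scale $A$ so that $\|A\|=1$. Then $g\le2$ and $\psi\le1$. Assume that $\operatorname{cond}(A)\le1+\delta$ with $\delta\le1/10$.

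Choose an eigenvector matrix $V$ whose squared singular values lie in $[(1+\delta)^{-1},1+\delta]$. Then $\|V^*V-I\|\le\delta$, and a unit vector $x=Vc$ has $\|c\|^2\le2$. As in [14], we compare norms of functions of $A$ with sums weighted by $|c_i|^2$.

Write $|q|_\infty$ for the maximum of $|q|$ on the closed unit disc, so that $|p_x|_\infty\le2^k$. Put

$$\varepsilon=\tfrac14(g^2/8)^k.$$

**Lemma 1.** *If $x'=F(x)$ and $q\in\mathcal P$, then*

$$\psi(x')\le\tau(x)\le(1+\delta)^2\psi(x),\qquad \psi(x')\le\frac{\psi(x)^2}{2\varepsilon},\qquad \|q(A)x\|\ge3^{-k}\psi(x)|q|_\infty.$$

*Proof.* We have $\tau(x)=\|p(A)x'\|\ge\psi(x')$. The upper bound on $\tau$ follows from the Cauchy–Schwarz inequality

$$\|c\|^2\le\|(p(\lambda_i)c_i)_i\|\,\|(c_i/p(\lambda_i))_i\|.$$

At most $k$ eigenvalues are at distance less than $g/2$ from a zero of $p$. Let $r$ be monic of degree $k$, with zeros at $k$ eigenvalues that include all of these. At every other eigenvalue, $|p|\ge(g/2)^k$ and $|r|\le2^k$. Thus $|r/p|\le(8/g^2)^k|p|$ on the spectrum, and

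$$\psi(x')\le\tau(x)\,\|(r/p)(A)x\|\le(1+\delta)^3(8/g^2)^k\psi(x)^2\le\frac{\psi(x)^2}{2\varepsilon}.$$

For the last bound, write $q=a\,s\prod_j(z-z_j)$, where $|z_j|>2$ and $s$ is monic with zeros of modulus at most $2$. Then $\|s(A)x\|\ge\|A^{k-\deg s}s(A)x\|\ge\psi(x)$. Consequently

$$\|q(A)x\|\ge|a|\,\psi(x)\prod_j(|z_j|-1),\qquad |q|_\infty\le3^k|a|\prod_j(|z_j|-1).\qquad∎$$

Let $\beta=\dim_{\mathbb R}\mathbb F$. The measure $\prod_i|c_i|^{-\beta}dx$ on the cyclic vectors of $\mathbb F^n$ is invariant under every invertible map $h(A)$ with $h\in\mathbb F[z]$. Let $\nu$ be the quotient measure on the space $X$ of cyclic vectors modulo scalars.

For any fixed index $i_0$, the measure $\nu$ is Lebesgue measure in the variables $\log|c_i/c_{i_0}|$, times a finite measure on phases or signs. In the real case, a conjugate pair of eigenvalues contributes only one modulus. A random start has density proportional to $\prod_i|c_i|^\beta$ with respect to $\nu$, where $c$ belongs to a unit representative.

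For $x'=F(x)$ and polynomials $f,h$, write

$$\langle f,h\rangle=(h(A)x')^*f(A)x',\qquad N(q)=\langle pq,pq\rangle,\qquad B(q)=\operatorname{Re}\langle p^2,q^2\rangle.$$

**Lemma 2.** *(a) Let $s_1,\dots,s_{\beta k}$ be the eigenvalues of the real quadratic form $B$ relative to $N$ on $\mathcal P$. The Jacobian of $F$ with respect to $\nu$ is $J=\prod_j|2+s_j|$. If $\mathbb F=\mathbb C$, the $s_j$ occur in pairs of opposite sign.*

*(b) If $F(x)=F(\tilde x)=x'$, then $p=p_x$, $\tilde p=p_{\tilde x}$, and $q=p-\tilde p$ satisfy*

$$\langle(p+\tilde p)q,(p+\tilde p)q\rangle+\langle p^2+\tilde p^2,q^2\rangle=0. \tag{11}$$

*If $q=0$, then $x=\tilde x$.*

*Proof.* (a) The map $\hat F(x)=p_x(A)^{-1}x$ commutes with scalar multiplication. Its Jacobian with respect to the invariant measure therefore equals that of $F$ with respect to $\nu$.

Every tangent vector at $x$ has the form $h(A)x$, with $h$ taken modulo the characteristic polynomial. Let $Lh\in\mathcal P$ be the resulting variation of $p$. The variation of $\hat F$ is $(h-Lh/p)(A)\hat F(x)$. With $Mq=q/p$, and determinants taken over $\mathbb R$, we obtain

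$$J=|\det(I-ML)|=|\det(I-LM)|.$$

Differentiating (2) and substituting $x=p(A)x'/\tau$ gives

$$\langle p\,Lh+p^2h,\ pr\rangle+\langle p^2,\ prh\rangle=0,\qquad r\in\mathcal P.$$

For $h=q/p$, this reads

$$\langle p\,(I-LM)q,\ pr\rangle=2\langle pq,pr\rangle+\langle p^2,qr\rangle.$$

The real part of the right side is symmetric in $q$ and $r$. Thus $I-LM$ represents the form $2N+B$ relative to $N$, which proves the formula for $J$. In the complex case, $q\mapsto iq$ preserves $N$ and reverses the sign of $B$.

(b) Since $q\in\mathcal P$, (2) gives $\langle p^2,pq\rangle=\langle\tilde p^2,\tilde pq\rangle=0$. Twice the difference of these two expressions is the left side of (11). The last claim follows from $x\propto p(A)x'$. ∎

**Lemma 3.** *Let $\Omega\subset X$ be measurable. Suppose that $F$ is defined and one-to-one on $\Omega$, and that $J\ge J_0>1$ and $\psi\circ F\ge a>0$ there. Then, from a random start and for $t\ge1$,*

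$$\Pr\{x_0,\dots,x_{t-1}\in\Omega\}\le C\,t^{\,n-k-1}J_0^{-t},$$

*where $C$ does not depend on $t$.*

*Proof.* Put $W(x)=\prod_i|c_i|^{1/t}$. The density of the start is at most $CW(x_0)$, since $|c_i|\le2$ and $\beta\ge1/t$. On $\Omega$, Lemma 1 gives

$$|c_i'|=\frac{\tau|c_i|}{|p(\lambda_i)|}\ge a2^{-k}|c_i|.$$

Hence $W(x_0)\le(2^k/a)^nW(x_t)$ on the event in question. On that event $F^t$ is one-to-one, with Jacobian at least $J_0^t$. A change of variables bounds the probability by

$$C J_0^{-t}\int_{\psi\ge a}W\,d\nu.$$

If $\psi(x)\ge a$, then at least $k+1$ of the $|c_i|$ are at least $a/(2^{k+1}\sqrt n)$. Otherwise, the monic polynomial vanishing at the eigenvalues of the $k$ largest coordinates would give $\psi(x)<a$.

Fix one of the finitely many choices of these $k+1$ indices, take $i_0$ among them, and put $y_i=\log|c_i/c_{i_0}|$. All the $y_i$ are bounded above, and those with chosen indices are also bounded below. At most $n-k-1$ variables remain, and each contributes at most a constant times $\int_{-\infty}^{C}e^{y/t}dy=O(t)$. ∎

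### Convergence

*Proof of Theorem 2.* Take $\delta=\operatorname{cond}(A)-1$, and let

$$\Omega=\{x:\ F(x)\text{ is defined},\ \psi(x)\ge\varepsilon,\ \psi(F(x))\ge\varepsilon\}.$$

Put $\sigma=3^{-k}\varepsilon^2$. For $x\in\Omega$, Lemma 1 gives

$$N(q)=\tau^2\|q(A)x\|^2\ge\sigma^2|q|_\infty^2.$$

Let $[f,h]=\sum_i|c_i'|^2f(\lambda_i)\overline{h(\lambda_i)}$. Then

$$|\langle f,h\rangle-[f,h]|\le2\delta\,|f|_\infty|h|_\infty. \tag{12}$$

Put $\eta=4^{k+1}\delta/\sigma^2$. By (5),

$$\eta=1024\cdot147456^k\,g^{-8k}\,\delta\le1024\,(1.5\cdot10^{-5}g^2)^k.$$

Thus $\eta\le1/16$ for all $k$, and $k\eta\le10^{-5}g^2$ for $k\ge2$. By (12), replacing $\langle\cdot,\cdot\rangle$ by $[\cdot,\cdot]$ changes each of $N(q)$ and $B(q)$ by at most

$$\tfrac12\eta\sigma^2|q|_\infty^2\le\tfrac12\eta N(q). \tag{13}$$

*Injectivity.* Suppose that $x,\tilde x\in\Omega$ have the same image in $X$. Adjust a phase so that $F(x)=F(\tilde x)$, and put $s=p+\tilde p$ and $q=p-\tilde p$. Since $p^2+\tilde p^2=(s^2+q^2)/2$, we have pointwise

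$$|sq|^2+\operatorname{Re}\big((p^2+\tilde p^2)\bar q^{\,2}\big)\ge\tfrac12(|s|^2+|q|^2)|q|^2=|pq|^2+|\tilde pq|^2.$$

With square brackets, the real part of the left side of (11) is therefore at least $(2-\eta)\sigma^2|q|_\infty^2$. By (12), restoring the angle brackets changes it by at most $3\eta\sigma^2|q|_\infty^2$. Since $2-4\eta>0$, (11) forces $q=0$. So $F$ is one-to-one on $\Omega$.

*Expansion.* Since $|[p^2,q^2]|\le[pq,pq]$, (13) gives $|s_j|\le1+\eta$. In the complex case, Lemma 2 yields

$$J\ge\big(4-(1+\eta)^2\big)^k\ge(3-3\eta)^k\ge2.8^k. \tag{14}$$

In the real case, every factor $2+s_j$ is at least $1-\eta$, and we show that one factor is appreciably larger. By (13),

$$N(q)+B(q)\ge2\sum_i|c_i'|^2\Big(\operatorname{Re}\big(p(\lambda_i)\overline{q(\lambda_i)}\big)\Big)^2-\eta N(q). \tag{15}$$

At each eigenvalue $\lambda$,

$$(\operatorname{Re}p(\lambda))^2+\big(\operatorname{Re}(p(\lambda)\bar\lambda)\big)^2\ge\frac{g^2}{8}|p(\lambda)|^2.$$

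For real $\lambda$, this holds because $p(\lambda)$ is real. For nonreal $\lambda$, the left side is a quadratic form in the real and imaginary parts of $p(\lambda)$. Its trace is at most $2$, and its determinant is $(\operatorname{Im}\lambda)^2\ge g^2/4$.

Since $k\ge2$, both $q=1$ and $q=z$ belong to $\mathcal P$. For one of them, the first term on the right of (15) is at least $(g^2/8)[p,p]$. Also $N(z)\le N(1)$ and $[p,p]\ge(1-\eta/2)N(1)$. Hence

$$\max_j(1+s_j)\ge\frac{g^2}{8}\Big(1-\frac\eta2\Big)-\eta\ge\frac{g^2}{9}.$$

It follows that $J\ge(1-k\eta)(1+g^2/9)\ge1+g^2/10$.

*Conclusion.* Let $T$ be the first time at which $\psi_T<\varepsilon$. If $T>t$, then $x_0,\dots,x_{t-1}\in\Omega$. Lemma 3 gives

$$\Pr\{T>t\}\le Ct^{n-k-1}J_0^{-t},$$

so $T$ is finite almost surely. From then on, Lemma 1 gives quadratic convergence, with $\psi_{T+j}\le2^{-2^j}$. Finally,

$$E\{\psi_t^2\}\le\Pr\{T>t\}+\sum_{j=0}^t\Pr\{T=t-j\}\,4^{-2^j}.$$

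This implies (6), because $\sum_jJ_0^{\,j}4^{-2^j}<\infty$. ∎

*Proof of Theorem 3.* Take $k=1$ and $\delta=c_0n^{-4}$, with $c_0$ small. All implied constants in this proof are absolute.

*The residual cannot grow much.* Let $p(z)=z-\rho$. Regard $\lambda$ as a random eigenvalue with probabilities $w_i=|c_i|^2/\|c\|^2$, and let $v^2=E|\lambda-E\lambda|^2$. Put $Y=|\lambda-\rho|/v$. By (2),

$$|E\lambda-\rho|\le\delta\,(E|\lambda-\rho|^2)^{1/2}.$$

Thus $1\le EY^2\le1+2\delta^2$, and $\psi/v=1+O(\delta)$.

The next probabilities are proportional to $w_i/Y_i^2$. Since the next variance is at most the second moment about $\rho$,

$$(v'/v)^2\le1/EY^{-2}\le EY^2\le1+2\delta^2.$$

So $\log v$ increases by at most $\delta^2$ in one step.

Suppose that $v'\ge v$. Then $EY^{-2}\le1$, and

$$E(Y-1)^2\le E(Y-1/Y)^2\le2\delta^2.$$

Put $\theta=\delta^{4/5}$, and let $S$ be the set of eigenvalues with $Y\le1+\theta$. Outside $S$ we have $Y\le2(Y-1)^2/\theta^2$, so $E\{Y1_{S^c}\}\le4\delta^{2/5}$. In particular, $S$ has probability at least $1/2$.

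Conditionally on $S$, the variable $(\lambda-\rho)/v$ has mean $O(\delta^{2/5})$ and second absolute moment at least $1-O(\delta)$. Its conditional variance is therefore at least $1-O(\theta)$.

Let $R_S$ be the radius of the smallest disc containing $S$. Then $R_S\le(1+\theta)v$, and $R_S^2$ is at least the conditional variance of $\lambda$. Hence

$$|\log v-\log R_S|=O(\theta).$$

A smallest enclosing disc is determined by at most three points, so $R_S$ has at most $n^3$ possible values. Every upward step of $\log v$ thus lies within one fixed union of at most $n^3$ intervals of length $O(\theta)$.

The upward steps between times $s$ and $t$ cover $[\log v_s,\log v_t]$ whenever $v_t>v_s$. Therefore $\log(v_t/v_s)\le O(n^3\theta)=O(c_0^{4/5})$. For small $c_0$, we conclude that

$$\psi_t\le1.1\,\psi_s\qquad\text{for all }s\le t.$$

If $\psi_t\not\to0$, then $0<\liminf\psi_t$ and $\limsup\psi_t\le1.1\liminf\psi_t$. For some integer $j$, the orbit then eventually remains in

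$$\Omega_j=\{x:\ F(x)\text{ is defined},\ \psi(x)\le1.2\,\psi(F(x)),\ \psi(F(x))\ge1/j\}.$$

*Such orbits form a null set.* We have $|\langle p^2,1\rangle|\le\|p(A)^2x'\|=\tau\psi$ and $N(1)=\tau^2$. Thus $J=|4-s^2|$ with $|s|\le\psi/\tau$. On $\Omega_j$, this gives $J\ge4-1.2^2>2$.

Suppose that two points of $\Omega_j$ have the same image $x'$. In (11), $q$ is now a constant. The first term is at least $4|q|^2\psi(x')^2$, because $(p+\tilde p)/2$ is monic. By Lemma 1, the second has modulus at most

$$2(1+\delta)^2(1.2)^2|q|^2\psi(x')^2\le3.5\,|q|^2\psi(x')^2.$$

Hence $q=0$. By Lemma 3, the starts whose orbits remain in $\Omega_j$ forever form a null set.

It remains to pull this set back by iterates of $F$. The function $4-s^2$ is rational in the real and imaginary parts of $x$. It is not identically zero: near a vector with equal weights on a closest pair of eigenvalues, $F$ is defined and $\psi/\tau=1+O(\delta)$. So $F$ is a local diffeomorphism off a null set, and preimages of null sets are null. Therefore $\psi_t\to0$ almost surely.

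Unless a shift is exact, Lemma 1 makes $\psi_t$ summable, and $|\rho_{t+1}-\rho_t|\le\tau(x_t)\le2\psi_t$. So $\rho_t$ converges to an eigenvalue, and $x_t$ approaches its eigenline. ∎

*Proof of Theorem 4.* Near a matrix with distinct eigenvalues, the eigenvalues and eigenvectors can be chosen continuously. Thus $g$ is continuous, $\operatorname{cond}$ is upper semicontinuous, and $\mathcal U$ is open.

*Every block satisfies the hypothesis.* At each stage, the full matrix is block triangular and unitarily similar to $H+E$, with $\|E\|\le(n-1)\omega$. For small $\omega$, it lies in $\mathcal U$.

Restriction to an invariant subspace selects columns of $V$, so it does not increase $\operatorname{cond}$. Applying this to the matrix and to adjoints shows that no diagonal block has larger $\operatorname{cond}$ than the full matrix. No diagonal block has smaller $g$. Hence every unfinished block satisfies (5), or (7), for its own order and number of shifts.

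*The exceptional sets are avoided.* A diagonal unitary similarity lets us work in the set $\mathcal H_N$ of Hessenberg matrices of order $N$ with positive subdiagonal. The map

$$(U,H)\mapsto(UH^*U^*,\ Ue_N),$$

with $U$ unitary over $\mathbb F$, is a diffeomorphism onto the pairs $(A,x)$ with $x$ unit and cyclic. Its inverse is the Arnoldi process. By Fubini's theorem and Theorem 2 or 3, the matrices in $\mathcal H_N$ that satisfy the hypothesis but do not converge form a null set.

Next, $\det p_x(A)$ and the Jacobian determinant of $(A,x)\mapsto(A,\hat F(x))$ are rational in the real coordinates of $(A,x)$. Neither vanishes identically. To see this, take $A$ real symmetric, and take $x$ near a vector supported on $k+1$ consecutive eigenvalues. For that vector, the zeros of $p$ lie between the extreme two of these eigenvalues and avoid all $k+1$ by (10). So $p_x(A)$ is invertible. Moreover $|B|\le N$, so $J\ne0$ by Lemma 2.

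Exact shifts therefore occur only on a null set, and preimages of null sets under a sweep are null. The same is true of passing to a diagonal block, which is a coordinate projection.

There are only countably many finite sequences of sweeps and block selections. So for almost every $H$, no block obtainable by such a sequence lies in an exceptional set, whatever the tolerance. For small $\omega$, every unfinished block then converges and deflates after finitely many sweeps. There are at most $n-1$ deflations. ∎

### The average rate

*Proof of Theorem 5.* For the upper bound, use the proof of Theorem 2 with $\delta=\eta=0$. In the complex case, (14) gives $J\ge3^k$. In the real symmetric case, $B=N$, so $J=3^k$ for every $k\ge1$.

For the lower bound, we find an equilibrium with exactly $k$ expanding directions.

*Choice of eigenvalues.* For a set $S$ of $k+1$ indices, put

$$\chi_S(z)=\prod_{i\in S}(z-\lambda_i),\qquad h_S=\Big(\sum_{i\in S}|\chi_S'(\lambda_i)|^{-1}\Big)^{-1}.$$

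By (9), every monic $p$ of degree $k$ has $\max_{i\in S}|p(\lambda_i)|\ge h_S$. Equality holds only for the polynomial $p_S$ with

$$p_S(\lambda_i)=h_S\,\chi_S'(\lambda_i)/|\chi_S'(\lambda_i)|,\qquad i\in S.$$

Choose $S$ to minimize $h_S$. We claim that

$$|p_S(\lambda_l)|>h_S\qquad\text{for all }l\notin S. \tag{16}$$

Suppose that this fails for some $l$. For each $i\in S$, the set $S'=(S\setminus\{i\})\cup\{l\}$ satisfies $\max_{S'}|p_S|\le h_S\le h_{S'}$. Hence $p_{S'}=p_S$ and $|p_S(\lambda_l)|=h_S$. Comparing phases at $j\in S\setminus\{i\}$ gives

$$\frac{\lambda_j-\lambda_l}{\lambda_j-\lambda_i}=\frac{\chi_{S'}'(\lambda_j)}{\chi_S'(\lambda_j)}>0.$$

Exchanging $i$ and $j$ shows that $\lambda_l$ lies strictly between $\lambda_i$ and $\lambda_j$, for every pair in $S$. This is impossible when $S$ has three or more points. When $S$ has two points, the zero of $p_S$ is their midpoint, so $|p_S(\lambda_l)|<h_S$. This is again a contradiction, and (16) follows.

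*Local dynamics.* The weights $w_i=|c_i|^2$ evolve autonomously. Fix $i_0\in S$, and use the coordinates

$$u_i=\log\frac{|\chi_S'(\lambda_i)|\,w_i}{|\chi_S'(\lambda_{i_0})|\,w_{i_0}}\quad(i\in S\setminus\{i_0\}),\qquad v_l=\frac{w_l}{w_{i_0}}\quad(l\notin S).$$

At $(u,v)=0$, (10) gives $p=p_S$ and $\psi=h_S$. By (16), the sweep is smooth near this point. By Theorem 1, it has the form

$$u'=3u+R(u,v),\qquad v'=D(u,v)v,\qquad R(u,0)=0,$$

where $D(0,0)$ is diagonal with entries $h_S^2/|p_S(\lambda_l)|^2<1$.

Choose $r>0$ and $\theta\in(0,1)$ so that, on $\|u\|,\|v\|\le r$,

$$\psi\ge h_S/2,\qquad \|D\|\le\theta,\qquad \|\partial v'/\partial v\|\le1.$$

Extend $R$ and $D$ to all $u\in\mathbb R^k$ by first projecting $u$ onto the ball of radius $r$. For the extended system, $\|v_j\|\le\theta^j\|v_0\|$ and $\|R(u,v)\|\le C\|v\|$.

Fix a small $v_0$. The map

$$u_0\mapsto-\sum_{j\ge0}3^{-j-1}R(u_j,v_j)$$

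is continuous and bounded, so it has a fixed point $u_0^*$ by Brouwer's theorem. The corresponding orbit satisfies

$$u_t^*=-\sum_{j\ge t}3^{t-j-1}R(u_j^*,v_j^*).$$

Thus $\|u_t^*\|\le C\|v_0\|\le r/2$ for all $t$.

Compare this orbit with another that has the same $v_0$. Put $a_j=3^{-j}\|u_j-u_j^*\|$ and $b_j=3^{-j}\|v_j-v_j^*\|$. The $u$-derivatives of $R$ and of $Dv$ are $O(\|v\|)$, so

$$a_{j+1}\le(1+C\theta^j)a_j+Cb_j,\qquad b_{j+1}\le b_j/3+C\theta^ja_j.$$

Then $e_j=a_j+2Cb_j$ satisfies $e_{j+1}\le(1+C_1\theta^j)e_j$. Since $b_0=0$,

$$\|u_j-u_j^*\|\le C_2\,3^j\|u_0-u_0^*\|.$$

Every $u_0$ within $r3^{-t}/(2C_2)$ of $u_0^*$ therefore keeps $\|u_j\|\le r$ for all $j\le t$. For these starts, the extended system agrees with the true one, and $\psi_t\ge h_S/2$.

These values of $u_0$ fill a ball whose volume is a constant times $3^{-kt}$. Let $v_0$ range over a small compact box with positive coordinates; if $n=k+1$, there is no $v$. The density of $(u_0,v_0)$ is bounded below for $v_0$ in this box and $\|u_0\|\le r$. Fubini's theorem gives $\Pr\{\psi_t\ge h_S/2\}\ge c\,3^{-kt}$, which proves the lower bound in (8). ∎
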